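# A sharp limit for nearly conformal linear mesh deformation in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shape optimisation the motion of the boundary is usually extended to the mesh by a linear rule. We measure the resulting distortion, to first order in the step size, by the maximum norm of the Cauchy–Riemann operator. On every bounded planar Lipschitz domain, every linear rule loses in the worst case a factor of at least $\kappa\approx2.49$ against the best deformation with the same boundary values. Here $1/(2\kappa)$ is the largest eigenvalue of the kernel $(s+t)^{-2}$ on $(1,\infty)$. The bound is attained on simply and doubly connected domains. It remains valid when nodes may slide along a smooth free boundary, provided that some arc is clamped. On the disc, in the limit of vanishing parameters, the weighted method of Iglesias, Sturm and Wechsung loses the factor $3$. With a smoothed distance function it loses $8/\pi$, which is within $2.4\%$ of the optimum. We also show that $\kappa$ is the least norm of a projection from $L^1$ onto the Bergman space $A^1$ of the disc.

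## 1. Introduction

The derivative of a shape function $J$ tells us how the boundary of a domain $\Omega$ should move, but says nothing about the interior nodes of a mesh. These are commonly moved by choosing a Hilbert space $H$ of vector fields and solving
$$
(\nabla J(\Omega),v)_H=\mathrm DJ(\Omega)(v)\quad\text{for all }v\in H .
$$
The deformation then depends linearly on its own boundary motion, and the mesh quality depends on the choice of $H$. Inner products from linear elasticity are a popular choice [5, 15].

Iglesias, Sturm and Wechsung [9] proposed to penalise the Cauchy–Riemann operator $\mathcal B$, using inner products such as
$$
\frac1\alpha(\mu\mathcal Bu,\mu\mathcal Bv)_{L^2}+(\nabla u,\nabla v)_{L^2},
\qquad \mu=\Big(\frac{\epsilon}{d_{\partial\Omega}+\epsilon}\Big)^{1/2},
\tag{1.1}
$$
where $d_{\partial\Omega}$ is the distance to the boundary. For $\mu=1$ and a free boundary they show that the gradient tends to its holomorphic part as $\alpha\to0$. They also show that no nonzero holomorphic field remains once an arc is clamped. Some distortion is then unavoidable, and the weight $\mu$, chosen on numerical evidence, serves to distribute it. It is natural to ask how much a better weight, or an entirely different inner product, could gain.

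In this work we answer this question for the worst-case distortion, to first order in the step size. We compare the field produced by a linear rule with the best field having the same boundary motion. When the full boundary displacement is prescribed, no rule on a bounded Lipschitz domain can guarantee a ratio below a universal constant $\kappa\in(2.487,2.491)$. We construct a rule that attains $\kappa$ on simply and doubly connected domains. We also treat sliding along a smooth free boundary in the presence of a clamped arc. In that case $\kappa$ is again a lower bound, and it is attained for an obstacle in a clamped channel, the geometry of the Stokes example in [9]. A guaranteed ratio below $\kappa$ therefore requires a nonlinear method, for instance a minimisation in the maximum norm in the spirit of [4].

The closest earlier results come from complex analysis. The duality between distortion and integrable holomorphic functions is classical in Teichmüller theory [8]. The reproducing formula of Bers [2] gives a linear rule with factor at most $3$; on the disc this is the conformally natural extension of vector fields studied in [6, 13]. Forelli and Rudin [7] computed the $L^1$ norms of their projections onto the Bergman space $A^1$ of the disc (see also [10]). These norms are
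$$
(s+1)\,\Gamma(s)/\Gamma(1+s/2)^2,\qquad s>0 .
$$
They equal $3$ at $s=2$ and $8/\pi$ at $s=1$ (compare [11]), and their minimum is about $2.53$. A larger family of projections, on $A^2$, is studied in [3]. We have not found the least norm of a projection onto $A^1$ in the literature, and we prove that it is $\kappa$. The proof uses the classical idea of averaging a projection over a group [14]. The group here consists of the affine maps of a half-plane, and the averaging leaves an extremal problem that we can solve.

### Structure of the paper

In Section 2 we define linear rules and state the main theorem. In Section 3 we solve the problem on a half-plane. Section 4 contains the lower bound and Section 5 the construction of an optimal rule. In Section 6 we apply the results to shape gradients, to finite elements and to the weight in (1.1). The value of $\kappa$ is enclosed in the appendix.

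## 2. Conformal distortion

### 2.1. Linear rules

We identify $\mathbb R^2$ with $\mathbb C$ and write $\bar\partial=\frac12(\partial_x+i\partial_y)$ and $\partial_z=\frac12(\partial_x-i\partial_y)$. The Cauchy–Riemann operator
$$
\mathcal Bu=(-\partial_xu_1+\partial_yu_2,\ \partial_yu_1+\partial_xu_2)
$$
satisfies $|\mathcal Bu|=2|\bar\partial u|$. We call
$$
\delta(u):=\|\mathcal Bu\|_{L^\infty}\in[0,\infty]
$$
the *distortion* of $u$.

For Lipschitz $u$ and small $t>0$, the singular values of the Jacobian of $\mathrm{id}+tu$ are $|1+t\partial_zu|\pm t|\bar\partial u|$. The essential supremum $K$ of their ratio is therefore
$$
K(\mathrm{id}+tu)=1+t\,\delta(u)+O(t^2).
\tag{2.1}
$$
Thus $\delta(u)$ is the rate at which the worst small element is stretched.

Throughout, $\Omega\subset\mathbb C$ is a bounded connected Lipschitz domain with outward normal $n$. Its boundary consists of a closed, possibly empty, clamped part $\Gamma_D$ and a nonempty free part $\Gamma=\partial\Omega\setminus\Gamma_D$. We set
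$$
H^1_\Gamma=\{u\in H^1(\Omega;\mathbb C):u=0\text{ on }\Gamma_D\},\qquad
X=\{u\in C^\infty(\overline\Omega;\mathbb C):u=0\text{ near }\Gamma_D\}.
$$
Two fields have *the same boundary motion* if their difference lies in a space $Z$. We consider two choices.

- **(F)** The full displacement is prescribed: $Z=H^1_0(\Omega)$.
- **(S)** Nodes may slide: $Z=\{w\in H^1_\Gamma:w\cdot n=0\text{ on }\Gamma\}$. In this case we always assume that $\Gamma_D$ contains an arc and that $\partial\Omega$ is $C^\infty$ near $\overline\Gamma$.

**Definition 2.1.** A *linear rule* is a real-linear map $R:X\to H^1_\Gamma$ such that $Ru-u\in Z$ for all $u\in X$, and $Ru=0$ for $u\in X\cap Z$. Its *loss factor* $C(R)\in[0,\infty]$ is the least $C$ such that
$$
\delta(Ru)\le C\,\delta(u)\quad\text{for all }u\in X .
$$

So $Ru$ depends only on the boundary motion of $u$ and reproduces it. The loss factor compares $Ru$ with every smooth field that has this motion. We do not assume that $R$ is local, symmetric or given by a differential equation.

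**Remark 2.2.** Some clamping is needed in (S). On the unclamped disc a smooth normal velocity $g$ is realised by the holomorphic field $zh(z)$, where $\operatorname{Re}h=g$ on the circle.

### 2.2. The sharp constant

Let $\Lambda$ be the largest eigenvalue of the Hilbert–Schmidt operator
$$
(\mathcal Ke)(s)=\int_1^\infty\frac{e(t)}{(s+t)^2}\,dt\quad\text{on }L^2(1,\infty),
$$
and put $\kappa:=1/(2\Lambda)$. We show in the appendix that $2.487<\kappa<2.491$.

**Theorem 2.3.**

(i) *In both (F) and (S), every linear rule satisfies $C(R)\ge\kappa$.*

(ii) *In case (F) let $\Omega$ be simply or doubly connected. In case (S) let $\Omega$ be doubly connected, with boundary components $\Gamma$ and $\Gamma_D$. Then there is a real-linear map $R_*$ on $W=\{u\in H^1_\Gamma:\delta(u)<\infty\}$ such that $R_*=0$ on $W\cap Z$ and*
$$
R_*u-u\in Z,\qquad \delta(R_*u)\le\kappa\inf_{w\in Z}\delta(u+w)\qquad\text{for all }u\in W .
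$$
*In particular $C(R_*)=\kappa$.*

### 2.3. Fields that do not move the boundary

We recall two standard facts, with proofs.

**Lemma 2.4.** *There is $c>0$ such that $\|w\|_{H^1}\le c\|\bar\partial w\|_{L^2}$ for all $w\in Z$.*

*Proof.* We have $4|\bar\partial w|^2=|\nabla w|^2-2\det\nabla w$. The determinant has integral zero whenever $\operatorname{Re}w\in H_0^1(\Omega)$. Together with Poincaré's inequality this settles (F).

In case (S), choose a cut-off $\eta$ equal to $1$ near $\overline\Gamma$, with support so small that $n$ has a smooth unimodular extension to it. Both $(1-\eta)w$ and $\eta\bar nw$ have real part in $H^1_0(\Omega)$. Hence
$$
\|w\|_{H^1}\le c\,(\|\bar\partial w\|_{L^2}+\|w\|_{L^2}).
$$
A holomorphic field in $H^1$ that vanishes on a boundary arc is zero, since its extension by zero across the arc is holomorphic [9, Lemma 3.6]. Rellich's theorem therefore removes the last term. ∎

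For a domain $U$, let $A^p(U)$ denote the holomorphic functions in $L^p(U)$. We write $\langle\nu,f\rangle=\int_U\nu f\,dA$ and
$$
\mathcal N(U)=\{\nu\in L^\infty(U):\langle\nu,f\rangle=0\text{ for all }f\in A^1(U)\}.
$$
A conformal map $\Phi$ pulls back $\nu$, $f$ and a vector field $w$ to
$$
(\nu\circ\Phi)\,\overline{\Phi'}/\Phi',\qquad (f\circ\Phi)\,\Phi'^2,\qquad (w\circ\Phi)/\Phi' .
$$
These operations preserve $\|\nu\|_\infty$, $\|f\|_1$, the pairing, the spaces $\mathcal N$, and the relation $\nu=\bar\partial w$.

**Lemma 2.5.** *For a bounded Lipschitz domain $U$ we have $\mathcal N(U)=L^\infty(U)\cap\bar\partial H^1_0(U)$.*

*Proof.* By Lemma 2.4, $\bar\partial H_0^1(U)$ is closed in $L^2(U)$. By Weyl's lemma its annihilator is contained in $A^2(U)\subset A^1(U)$. Hence it contains $\mathcal N(U)$.

Conversely, let $w\in H^1_0(U)$ and suppose that $\nu=\bar\partial w$ is bounded. Extended by zero, $w$ is the Cauchy transform of $\nu$ and has modulus of continuity $ct\log(1/t)$. Thus $|w|\le c\,d\log(1/d)$ near $\partial U$, where $d=d_{\partial U}$.

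Following Ahlfors [1], let $\chi_k$ be $2-k^{-1}\log\log(1/d)$ truncated to $[0,1]$, and let $\chi_k=1$ where $d\ge1/e$. Then $\chi_k$ is Lipschitz with compact support, $\chi_k\to1$, and $|w\,\nabla\chi_k|\le c/k$. For $f\in A^1(U)$ we obtain
$$
\langle\nu,f\rangle=\lim_k\int\chi_kf\,\bar\partial w\,dA=-\lim_k\int fw\,\bar\partial\chi_k\,dA=0 .\qquad∎
$$

## 3. The half-plane

### 3.1. An extremal problem

Let $\Pi=\{\operatorname{Im}z>0\}$. For $f\in A^1(\Pi)$ the mean value inequality gives $|f(it)|\le\|f\|_1/(\pi t^2)$. Hence
$$
L(f):=\int_1^\infty f(it)\,dt
$$
is a continuous functional on $A^1(\Pi)$.

**Lemma 3.1.** *The norm of $L$ is $\Lambda/\pi$, and it is attained. Equivalently,*
$$
\min\{\|\varphi\|_1:\varphi\in A^1(\Pi),\ 2\pi L(\varphi)=1\}=\kappa .
\tag{3.1}
$$

*Proof.* The kernel of $\mathcal K$ is positive, so $\Lambda$ has an eigenfunction $e\ge0$. The eigenvalue equation and the Cauchy–Schwarz inequality give $e(s)\le cs^{-3/2}$, so $e$ is integrable. Put
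$$
\psi(z)=\frac1\pi\int_1^\infty\frac{e(t)}{(t-iz)^2}\,dt .
$$
Then $\psi(it)=(\Lambda/\pi)e(t)$ for $t\ge1$. The function $z\mapsto\pi^{-1}(t-iz)^{-2}$ is the reproducing kernel of $A^2(\Pi)$ at the point $it$, and its norm is $1/(2\sqrt\pi\,t)$. Hence $\psi\in A^2(\Pi)$ and
$$
\int_\Pi g\bar\psi\,dA=\int_1^\infty g(it)e(t)\,dt=\frac\pi\Lambda L(g\psi)
\quad\text{for all }g\in A^2(\Pi).
\tag{3.2}
$$

Next we show that $\psi$ has no zeros in $\overline\Pi$. For $z=x+iy$ with $y\ge0$, the imaginary part of $(t-iz)^{-2}$ has the sign of $x$. For $x=0$ the kernel is positive. So $\psi(z)\ne0$ in either case. By dominated convergence, $z^2\psi(z)\to-\pi^{-1}\int e\ne0$ as $z\to\infty$ in $\overline\Pi$. It follows that $|\psi(z)|$ is comparable to $|z+i|^{-2}$ on $\Pi$.

Given $f\in A^1(\Pi)$, set $f_k(z)=f(z+i/k)(1-iz/k)^{-4}$. Then $f_k\to f$ in $L^1$ and $f_k=O(|z+i|^{-4})$. Thus $g=f_k/\psi$ belongs to $A^2(\Pi)$. Inserting it in (3.2) and letting $k\to\infty$ gives
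$$
L(f)=\frac\Lambda\pi\int_\Pi f\,\frac{\bar\psi}{\psi}\,dA .
$$
Therefore $|L(f)|\le(\Lambda/\pi)\|f\|_1$, with equality for $f=\psi^2$. ∎

We denote the minimiser $\psi^2/(2\pi L(\psi^2))$ of (3.1) by $\varphi_*$.

### 3.2. Invariant operators

For $\varphi\in A^1(\Pi)$ and $z=x+iy\in\Pi$, put $\varphi_z(\zeta)=y^{-2}\varphi((\zeta-x)/y)$. Then $\|\varphi_z\|_1=\|\varphi\|_1$. We define
$$
T_\varphi\nu(z)=\langle\nu,\varphi_z\rangle=\int_\Pi\nu(x+y\zeta)\varphi(\zeta)\,dA(\zeta),
\qquad
P_\varphi g=\int_\Pi g(z)\varphi_z\,dA(z).
$$
The operator $P_\varphi:L^1(\Pi)\to A^1(\Pi)$ has norm at most $\|\varphi\|_1$, and $\langle T_\varphi\nu,g\rangle=\langle\nu,P_\varphi g\rangle$. Moreover $T_\varphi$ vanishes on $\mathcal N(\Pi)$ and commutes with the substitutions $z\mapsto az+b$, where $a>0$ and $b\in\mathbb R$.

The following is a version of Calderón's reproducing formula.

**Lemma 3.2.** *For $f,\varphi\in A^1(\Pi)$ we have $P_\varphi f=2\pi L(\varphi)f$.*

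*Proof.* For every $y>0$ the function $f(\cdot+iy)$ lies in the Hardy space $H^1$ of the half-plane. Hence
$$
f(z)=\int_0^\infty F(\xi)e^{i\xi z}\,d\xi,\qquad 2\pi F(\xi)e^{-\xi y}=\int_{\mathbb R}f(x+iy)e^{-i\xi x}\,dx .
$$
Taking absolute values in the second identity and integrating in $y$ gives $2\pi|F(\xi)|\le\xi\|f\|_1$. Let $G$ correspond to $\varphi$ in the same way. Then
$$
\int_{\mathbb R}f(x+iy)\varphi_{x+iy}(\zeta)\,dx
=2\pi\int_0^\infty F(\xi)e^{-\xi y}\,\frac{G(y\xi)}{y}\,e^{i\xi\zeta}\,d\xi .
$$
We integrate in $y$, which the bounds on $F$ and $G$ permit. The result is
$$
P_\varphi f(\zeta)=2\pi f(\zeta)\int_0^\infty e^{-s}G(s)\,\frac{ds}s ,
$$
and the last integral equals $L(\varphi)$. ∎

We can now treat operators without any symmetry. We write $C_0(U)$ for the uniform closure of $C_c(U)$, and set $f_c(z)=(z-\bar c)^{-3}$ for $c\in\Pi$.

**Proposition 3.3.** *Let $T:C_0(\Pi)\to L^\infty(\Pi)$ be bounded and real-linear. Suppose that*

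(a) *$T\bar\partial w=0$ for all $w\in C_c^\infty(\Pi)$;*

(b) *$\langle T\nu-\nu,f_c\rangle=0$ for all $\nu\in C_0(\Pi)$ and $c\in\Pi$.*

*Then $\|T\|\ge\kappa$.*

*Proof.* Let $\mathcal S$ be the set of real-linear operators that satisfy (a) and (b) and have norm at most $\|T\|$. It is nonempty and convex. By the Banach–Alaoglu and Tychonoff theorems it is compact for pointwise weak-$*$ convergence.

Consider the isometries
$$
U\nu(z)=e^{i\theta}\nu(az+b),\qquad \theta,b\in\mathbb R,\ a>0 .
$$
They preserve $\bar\partial C_c^\infty(\Pi)$, and their preadjoints permute the functions $f_c$ up to constant factors. Hence $S\mapsto U^{-1}SU$ is a continuous affine map of $\mathcal S$ into itself.

The maps with $a=1$ commute, so by the Markov–Kakutani theorem their common fixed set is nonempty. This set is compact and convex. It is invariant under the dilations, because they normalise the subgroup $a=1$. A second application of the theorem gives $S\in\mathcal S$ commuting with every $U$. In particular $S$ is complex-linear.

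For $\nu\in C_0(\Pi)$, the function $\nu(a\,\cdot+b)$ depends continuously on $(a,b)$ in the maximum norm. The same is then true of $(S\nu)(a\,\cdot+b)$. Averaging over small neighbourhoods of $(a,b)=(1,0)$ shows that $S\nu$ is a uniform limit of continuous functions, and thus continuous.

It follows that $\nu\mapsto S\nu(i)$ is given by a complex measure of total variation at most $\|T\|$. By (a) and Weyl's lemma this measure is $\varphi\,dA$ with $\varphi\in A^1(\Pi)$. Invariance gives $S=T_\varphi$. By (b) and Lemma 3.2 we have $2\pi L(\varphi)=1$, and Lemma 3.1 yields $\|T\|\ge\|\varphi\|_1\ge\kappa$. ∎

## 4. The lower bound

### 4.1. Localisation at the boundary

**Lemma 4.1.** *Let $\Sigma\subset\partial\Omega$ be nonempty and relatively open. Let $T:C_0(\Omega)\to L^\infty(\Omega)$ be bounded and real-linear, with $T\bar\partial w=0$ for all $w\in C_c^\infty(\Omega)$. Suppose that, for some $M$,*
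$$
|\langle T\nu-\nu,f\rangle|\le M\|\nu\|_\infty\sup_{\partial\Omega\setminus\Sigma}|f|
\tag{4.1}
$$
*for all $\nu$ and all $f$ holomorphic near $\overline\Omega$, where $\sup_\emptyset=0$. Then $\|T\|\ge\kappa$.*

*Proof.* By Rademacher's theorem, $\partial\Omega$ has a tangent at some point $p\in\Sigma$. Choose $\beta$ such that the domains
$$
\Omega_r=\rho_r^{-1}(\Omega),\qquad \rho_r(z)=p+re^{i\beta}z,
$$
tend to $\Pi$ as $r\to0$. This means that, for small $r$, a given compact subset of $\Pi$ lies in $\Omega_r$ and a given compact subset of the open lower half-plane misses $\overline{\Omega_r}$.

For $\nu\in C_c(\Pi)$ and small $r$ put
$$
T_r\nu=\big(T(\nu\circ\rho_r^{-1})\big)\circ\rho_r ,
$$
extended by zero outside $\Omega_r$. Let $T_0\nu$ be the weak-$*$ limit of $T_r\nu|_\Pi$ along a fixed ultrafilter converging to $r=0$. Then $T_0$ is real-linear, has norm at most $\|T\|$, and extends to $C_0(\Pi)$. It satisfies condition (a) of Proposition 3.3.

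Fix $c\in\Pi$. For small $r$ the function $f_c\circ\rho_r^{-1}$ is holomorphic near $\overline\Omega$. It is $O(r^3)$ on $\partial\Omega\setminus\Sigma$, because this set has positive distance from $p$. A change of variables in (4.1) gives
$$
\int_{\Omega_r}(T_r\nu-\nu)f_c\,dA=r^{-2}\,O(r^3)\to0 .
$$
By dominated convergence, $f_c1_{\Omega_r}\to f_c1_\Pi$ in $L^1(\mathbb C)$. Hence $T_0$ also satisfies (b), and $\|T\|\ge\|T_0\|\ge\kappa$. ∎

**Corollary 4.2.** *The least norm of a projection from $L^1(\mathbb D)$ onto $A^1(\mathbb D)$, where $\mathbb D$ is the unit disc, is $\kappa$.*

*Proof.* The adjoint of such a projection, restricted to $C_0(\mathbb D)$, satisfies the assumptions of Lemma 4.1 with $M=0$. Conversely, by Lemma 3.2, $P_{\varphi_*}$ is a projection onto $A^1(\Pi)$ of norm at most $\kappa$. A conformal map carries it isometrically to the disc. ∎

### 4.2. Mixed boundary conditions

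The equation $\bar\partial u=\nu$ need not have a solution that vanishes on $\Gamma_D$. It does, however, have approximate solutions, and this is enough.

**Lemma 4.3.** *The uniform closure of $\bar\partial X$ contains $C_0(\Omega)$.*

*Proof.* Let $\nu\in C_c^\infty(\Omega)$ and let $v$ be its Cauchy transform. Then $v$ is smooth, $\bar\partial v=\nu$, and $v$ is holomorphic outside $\operatorname{supp}\nu$.

Choose a bounded connected open set $V$ that contains $\operatorname{supp}\nu$ and a point $q\notin\overline\Omega$, and satisfies $\overline V\cap\Gamma_D=\emptyset$. Such a set is obtained by joining $\operatorname{supp}\nu$, inside $\Omega$, to a small disc centred on $\Gamma$. Let $B$ be a closed disc containing $\overline\Omega\cup\overline V$ in its interior. By Runge's theorem there are rational functions $h_k$, with poles only at $q$ and $\infty$, that converge to $v$ uniformly on $B\setminus V$.

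Take $\chi\in C_c^\infty(\mathbb C\setminus\overline V)$ with $\chi=1$ near $\Gamma_D$. Then $u_k=(1-\chi)(v-h_k)$ belongs to $X$, and
$$
\bar\partial u_k=\nu-(v-h_k)\bar\partial\chi\to\nu
$$
uniformly on $\overline\Omega$. ∎

*Proof of Theorem 2.3(i).* Suppose that $C(R)<\infty$. Then $T\bar\partial u:=\bar\partial Ru$ is a well-defined real-linear operator on $\bar\partial X$, of norm $C(R)$. It vanishes on $\bar\partial C_c^\infty(\Omega)$, since $C_c^\infty(\Omega)\subset X\cap Z$.

Let $\Sigma=\partial\Omega$ in case (F), and let $\Sigma$ be an open arc in $\Gamma_D$ in case (S). For $\nu=\bar\partial u$, the field $w=Ru-u\in Z$ vanishes on $\Sigma$. For $f$ holomorphic near $\overline\Omega$, Green's formula gives
$$
\langle T\nu-\nu,f\rangle=\frac12\int_{\partial\Omega\setminus\Sigma}fwn\,ds .
$$
By the trace theorem and Lemma 2.4,
$$
\|w\|_{L^1(\partial\Omega)}\le c\|\bar\partial w\|_{L^2}\le c'(C(R)+1)\|\nu\|_\infty .
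$$
Thus (4.1) holds on $\bar\partial X$. By Lemma 4.3, $T$ extends by continuity to $C_0(\Omega)$, and (4.1) persists. Lemma 4.1 now gives $C(R)\ge\kappa$. ∎

## 5. An optimal rule

### 5.1. Simply and doubly connected domains

**Lemma 5.1.** *Let $U$ be a bounded Lipschitz domain that is simply or doubly connected. There is a linear operator $T$ on $L^\infty(U)$ such that*
$$
\|T\|\le\kappa,\qquad T=0\text{ on }\mathcal N(U),\qquad T\nu-\nu\in\mathcal N(U)\text{ for all }\nu .
\tag{5.1}
$$

*Proof.* By Lemmas 3.1 and 3.2, $T_{\varphi_*}$ has these properties on $\Pi$. The simply connected case follows by conformal invariance.

If $U$ is doubly connected, it is conformally the quotient of $\Pi$ by $z\mapsto\lambda z$ for some $\lambda>1$. Then $L^\infty(U)$ corresponds to the bounded functions with $\nu(\lambda z)=\nu(z)$, and $T_{\varphi_*}$ preserves this class. It remains to check that such a $\nu$ represents an element of $\mathcal N(U)$ if and only if it lies in $\mathcal N(\Pi)$. This is the classical argument with Poincaré series.

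The space $A^1(U)$ corresponds to the holomorphic $F$ with $\lambda^2F(\lambda z)=F(z)$ that are integrable on $Q=\{z\in\Pi:1<|z|<\lambda\}$. The series
$$
\Theta f(z)=\sum_{k\in\mathbb Z}\lambda^{2k}f(\lambda^kz)
$$
maps $A^1(\Pi)$ into this space, and $\int_\Pi\nu f\,dA=\int_Q\nu\,\Theta f\,dA$. So it suffices to show that $\Theta$ is onto. Put
$$
h(z)=\pi^{-1/2}\int_0^{\log\lambda}\exp\big(-(\log z-t)^2\big)\,dt .
$$
Then $\sum_kh(\lambda^kz)=1$ and $\sum_k|h(\lambda^kz)|\le e^{\pi^2}$ on $\Pi$. Hence $hF\in A^1(\Pi)$ and $\Theta(hF)=F$. ∎

### 5.2. Sliding boundaries

**Lemma 5.2.** *Under the assumptions of Theorem 2.3(ii) there is a real-linear operator $T$ on $L^\infty(\Omega)$ such that*
$$
\|T\|\le\kappa,\qquad T=0\text{ on }L^\infty\cap\bar\partial Z,\qquad T\nu-\nu\in\bar\partial Z\text{ for all }\nu .
$$

*Proof.* In case (F) this follows from Lemmas 2.5 and 5.1.

In case (S), map $A=\{1<|z|<\rho\}$ conformally onto $\Omega$ so that the unit circle corresponds to $\Gamma$. By the Kellogg–Warschawski theorem [12], the map is smooth up to this circle and its derivative does not vanish there. On $\hat A=\{1/\rho<|z|<\rho\}$ consider the involutions
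$$
Jw(z)=-z^2\,\overline{w(1/\bar z)},\qquad J'\nu(z)=\frac{z^2}{\bar z^2}\,\overline{\nu(1/\bar z)} .
$$
We have $\bar\partial J=J'\bar\partial$. On the unit circle, $Jw=w$ holds exactly when $w$ is tangential. For $\nu\in L^\infty(\Omega)$, let $\hat\nu$ be the $J'$-invariant extension to $\hat A$ of its pull-back to $A$.

*Claim: $\nu\in\bar\partial Z$ if and only if $\hat\nu\in\mathcal N(\hat A)$.*

Let $\eta\in C_c^\infty(\hat A)$ be radial, invariant under $z\mapsto1/\bar z$, and equal to $1$ near the unit circle. We use the same letter for the corresponding function on $\Omega$. Multiplication by $\eta$ preserves boundedness of $\bar\partial w$, since a field with bounded $\bar\partial w$ is continuous in the interior.

Suppose that $\nu=\bar\partial w$ with $w\in Z$. The pull-back of $\eta w$ is tangential on the unit circle, so its $J$-invariant extension lies in $H^1_0(\hat A)$. The remainder $(1-\eta)w$ lies in $H_0^1(\Omega)$. By Lemma 2.5 and the conformal invariance of $\mathcal N$, the pull-back of $\bar\partial((1-\eta)w)$ equals $\bar\partial w_0$ for some $w_0\in H_0^1(A)$. The $J$-invariant extension of $w_0$ also lies in $H^1_0(\hat A)$. Hence $\hat\nu\in\mathcal N(\hat A)$.

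Conversely, let $\hat\nu=\bar\partial w$ with $w\in H^1_0(\hat A)$. Since $\bar\partial$ is injective on this space, $Jw=w$. Thus $\eta w|_A$ corresponds to a field in $Z$. Furthermore $\bar\partial((1-\eta)w)|_A$ lies in $\mathcal N(A)$, so it corresponds to an element of $\mathcal N(\Omega)\subset\bar\partial Z$. This proves the claim.

Now let $\hat T$ be the operator of Lemma 5.1 on $\hat A$. By Lemma 2.5 the isometry $J'$ preserves $\mathcal N(\hat A)$. Therefore $S=\frac12(\hat T+J'\hat TJ')$ satisfies (5.1) and commutes with $J'$. Define $T$ by $\widehat{T\nu}=S\hat\nu$. The required properties follow from the claim. ∎

*Proof of Theorem 2.3(ii).* Let $u\in W$. By Lemmas 5.2 and 2.4 there is a unique $w\in Z$ with
$$
\bar\partial w=T\bar\partial u-\bar\partial u .
$$
Set $R_*u=u+w$. This map is real-linear, and $\bar\partial R_*u=T\bar\partial u$. If $u\in Z$, then $T\bar\partial u=0$, and uniqueness gives $R_*u=0$. Consequently, for every $w'\in Z\cap W$,
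$$
\delta(R_*u)=\delta(R_*(u+w'))\le\kappa\,\delta(u+w') .
$$
For $w'\in Z\setminus W$ the right-hand side is infinite. Finally, $C(R_*)=\kappa$ by part (i). ∎

**Remark 5.3.** Any $\varphi$ with $2\pi L(\varphi)=1$ can replace $\varphi_*$, and gives a rule with loss factor at most $\|\varphi\|_1$. The choice $\frac{12}\pi(\zeta+i)^{-4}$ is the kernel of Bers, with norm $3$. The normalised multiple of $(\zeta+\frac32i)^{-7/2}$ has norm
$$
\frac{(5/2)^{7/2}\,\Gamma(5/4)}{2\sqrt\pi\,(3/2)^{5/2}\,\Gamma(7/4)}\approx2.494 .
$$
A nearly optimal rule is thus available without computing an eigenfunction.

## 6. Application to shape optimisation

### 6.1. Shape gradients

We call a real Hilbert space $H$ *admissible* if it contains $X$ and is continuously embedded in $H^1_\Gamma$. If $\Gamma_D$ contains an arc, this includes $H^1_\Gamma$ with the inner product (1.1), for every $\alpha>0$ and every bounded weight. It also includes elasticity inner products and clamped Sobolev spaces of higher order.

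A shape derivative sees only the boundary motion. We therefore call the Riesz representative of a functional $\ell\in H^*$ a *shape gradient* whenever $\ell$ vanishes on $H\cap Z$. No further regularity of $\ell$ is imposed.

**Corollary 6.1.** *For every admissible $H$ and every $C<\kappa$ there are a shape gradient $v$ and a field $u\in X$ such that*
$$
v-u\in Z\qquad\text{and}\qquad\delta(v)>C\,\delta(u).
$$
*Under the assumptions of Theorem 2.3(ii), there is an admissible $H$ in which every shape gradient $v$ satisfies $\delta(v)\le\kappa\inf_{w\in Z}\delta(v+w)$.*

*Proof.* The shape gradients form the space $(H\cap Z)^\perp$. The orthogonal projection onto this space, restricted to $X$, is a linear rule. Theorem 2.3(i) gives the first statement.

For the second, note that $Y=H^3(\Omega)\cap H^1_\Gamma$ embeds in $C^1(\overline\Omega)$. Let $Y_0$ be the orthogonal complement of $Y\cap Z$ in $Y$. If $y\in Y_0$ and $R_*y\in Z$, then $y\in Z$ and so $y=0$. We may therefore define
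$$
H=R_*(Y_0)\oplus Z,\qquad\|R_*y+w\|_H^2=\|y\|_{H^3}^2+\|w\|_{H^1}^2 .
$$
This space contains $Y\supset X$, and by Lemma 2.4 it embeds continuously in $H^1_\Gamma$. Its shape gradients are the fields $R_*y$, which satisfy the stated bound. ∎

The fields $u$ and $v$ in the first statement give the same first-order change of the cost. The additional distortion of $v$ therefore yields no additional descent.

**Remark 6.2.** A nonlinear solver does not avoid the bound if it has a linearisation. Suppose that it returns orientation-preserving maps $\mathrm{id}+F(tu)$, and that $F(tu)/t\rightharpoonup Ru$ in $H^1$ as $t\searrow0$ for a linear rule $R$. With $K_t=K(\mathrm{id}+F(tu))$ we have
$$
|\bar\partial F(tu)|\le\frac{K_t-1}{K_t+1}\,|1+\partial_zF(tu)| .
$$
Dividing by $t$ and passing to the weak limit gives $\liminf_{t\to0}(K_t-1)/t\ge\delta(Ru)$. For any $C<\kappa$ and a suitable $u\in X$, this exceeds $C$ times the rate $\delta(u)$ that $\mathrm{id}+tu$ achieves in (2.1).

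### 6.2. Finite elements

Let $\Omega$ be a polygon and consider case (F). Take a shape-regular family of triangulations with mesh size $h\to0$. Let $V_h\subset H^1_\Gamma$ consist of the Lagrange vector fields of a fixed degree that vanish on $\Gamma_D$.

**Corollary 6.3.** *Let $R_h:V_h\to V_h$ be real-linear maps that preserve boundary values and vanish on $V_h\cap H^1_0(\Omega)$. If $\delta(R_hu)\le C_h\delta(u)$ for all $u\in V_h$, then $\liminf_{h\to0}C_h\ge\kappa$.*

*Proof.* Suppose that $C_h\le C<\kappa$ along a sequence $h\to0$. For $u\in X$ the interpolant $I_hu$ belongs to $V_h$ for small $h$ and converges to $u$ in $W^{1,\infty}$. By Lemma 2.4 the fields $R_hI_hu-I_hu$ are bounded in $H_0^1(\Omega)$.

Let $Ru$ be the weak limit of $R_hI_hu$ along a fixed free ultrafilter on the sequence. Since $I_h$ preserves zero boundary values, $R$ is a linear rule. Weak lower semicontinuity of $\delta$ gives $C(R)\le C$, contradicting Theorem 2.3(i). ∎

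### 6.3. Weighted holomorphicity

We now compare (1.1) with the optimum, for $\Omega=\mathbb D$ in case (F). Let $\mu^2=\epsilon/(\omega+\epsilon)$, where $\omega$ is either the distance $1-|z|$ used in [9] or its smoothed version $\frac12(1-|z|^2)$.

A shape gradient for (1.1) has least norm among the fields with its boundary values. The associated rule $R_{\alpha,\epsilon}$ therefore assigns to $u$ the minimiser of
$$
\|\mu\mathcal Bv\|_{L^2}^2+\alpha\|\nabla v\|_{L^2}^2\quad\text{over }v\in u+H_0^1(\mathbb D).
$$

**Proposition 6.4.** *For every $u\in X$ the limit $R_\omega u=\lim_{\epsilon\to0}\lim_{\alpha\to0}R_{\alpha,\epsilon}u$ exists in $H^1$. It defines a linear rule with*
$$
C(R_\omega)=3\quad\text{for }\omega=1-|z|,\qquad C(R_\omega)=\frac8\pi\quad\text{for }\omega=\tfrac12(1-|z|^2).
$$
*For the constant weight $\mu=1$, the loss factor is infinite for every $\alpha>0$.*

*Proof.* By Lemma 2.4 the form $\|\mu\mathcal B\,\cdot\|^2_{L^2}$ is coercive on $H^1_0$. So the limit $\alpha\to0$ exists, and it is the minimiser $v_\epsilon$ of $\int|\bar\partial v|^2/(\omega+\epsilon)\,dA$.

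Put $\nu=\bar\partial u$ and $b_k=\langle\nu,z^k\rangle$. The Euler–Lagrange equation says that $\bar\partial v_\epsilon/(\omega+\epsilon)$ is antiholomorphic. Since $v_\epsilon-u\in H_0^1$, we also have $\langle\bar\partial v_\epsilon,z^k\rangle=b_k$. Hence
$$
\bar\partial v_\epsilon=(\omega+\epsilon)\sum_{k\ge0}\frac{b_k\bar z^k}{m_k(\epsilon)},
\qquad m_k(\epsilon)=\int_{\mathbb D}|z|^{2k}(\omega+\epsilon)\,dA .
$$
For $j=1,2$, the integral of $|z|^{2k}(\omega+\epsilon)^j$ is comparable to $(\epsilon+\frac1{k+1})^j/(k+1)$, uniformly in $k$ and $\epsilon\in[0,1]$. The terms of the series are orthogonal, and their squared $L^2$ norms are therefore at most $c(k+1)|b_k|^2$. This is summable by Bessel's inequality. Thus $\bar\partial v_\epsilon$ converges in $L^2$, and $v_\epsilon$ converges in $H^1$ by Lemma 2.4. The limit satisfies
$$
\bar\partial R_\omega u(z)=\omega(z)\int_{\mathbb D}\nu(\zeta)\,k_\omega(\bar z\zeta)\,dA(\zeta),
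\qquad k_\omega(t)=\sum_{k\ge0}\frac{t^k}{m_k(0)} .
$$
By Lemma 4.3, $C(R_\omega)$ is the supremum over $0\le r<1$ of
$$
I(r)=\omega(r)\int_{\mathbb D}|k_\omega(r\zeta)|\,dA(\zeta).
$$

We evaluate $I$ as in [7]. Expansion in powers of $r$ and Euler's transformation give
$$
\frac1\pi\int_{\mathbb D}\frac{dA(\zeta)}{|1-r\zeta|^3}=\frac{E(r^2)}{1-r^2},\qquad E(x)={}_2F_1(\tfrac12,\tfrac12;2;x).
$$
The function $E$ has positive Taylor coefficients, with $E(0)=1$ and $E(1)=4/\pi$.

For $\omega=\frac12(1-|z|^2)$ we find
$$
m_k(0)=\frac\pi{2(k+1)(k+2)},\qquad k_\omega(t)=\frac4{\pi(1-t)^3}.
$$
So $I(r)=2E(r^2)$, whose supremum is $8/\pi$.

For $\omega=1-|z|$ we find
$$
m_k(0)=\frac\pi{(k+1)(2k+3)},\qquad k_\omega(t)=\frac{3+t}{\pi(1-t)^3}.
$$
So $I(0)=3$, while for all $r$
$$
I(r)\le\frac{3+r}{1+r}E(r^2)\le\frac{3+r}{1+r}\Big(1+\frac{r^2}2\Big)\le3 .
$$

Finally let $\mu=1$. The difference $\|\mathcal Bv\|^2_{L^2}-\|\nabla v\|^2_{L^2}$ depends only on the boundary values of $v$, so the rule does not depend on $\alpha$. The same calculation, with $1$ in place of $\omega+\epsilon$, gives the kernel $\pi^{-1}(1-t)^{-2}$. Then $I(r)=-r^{-2}\log(1-r^2)$, which is unbounded. ∎

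The weight thus turns an infinite loss factor into a finite one in the limit, and $8/\pi<1.024\,\kappa$. The limits are taken for each fixed $u$; we claim no uniform bound for fixed positive $\alpha$ and $\epsilon$.

## 7. Summary and future work

To first order in the step size, linear mesh deformation in the plane cannot guarantee less than $\kappa\approx2.49$ times the optimal distortion, in either of the settings (F) and (S). The bound applies to every admissible inner product and is attained under the assumptions of Theorem 2.3(ii). On the disc with prescribed boundary displacement, the limiting form of the weighted method of [9], with a smoothed distance, can be improved by less than $2.4\%$ within the class of linear rules.

For domains with three or more boundary components the lower bound holds, but we do not know whether it is attained. Nor do we know a closed form for $\Lambda$. The linearised conformality operator in three dimensions, suggested in [9], leads to an analogous question. Our proof of Lemma 3.1 relies on holomorphic functions and does not extend to that case.

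## Appendix. Enclosure of $\kappa$

Since $(s+t)^{-2}=\int_0^\infty xe^{-(s+t)x}\,dx$, we have $\mathcal K=\mathcal A^*\mathcal A$, where
$$
\mathcal Ae(x)=\sqrt x\int_1^\infty e^{-sx}e(s)\,ds .
$$
So the eigenvalues $\Lambda=\lambda_1\ge\lambda_2\ge\dots$ are nonnegative. The nonzero ones agree with those of $\mathcal A\mathcal A^*$, whose kernel on $(0,\infty)$ is $\sqrt{xy}\,e^{-x-y}/(x+y)$.

Let $t_k=\sum_j\lambda_j^k$. Direct integration gives $t_1=1/4$ and $t_2=1/24$. Scaling out the sum of the variables in the triple integral for $t_3$ gives
$$
t_3=\frac14\int_\Delta\frac{xyz}{(1-x)(1-y)(1-z)}\,dx\,dy,
$$
where $z=1-x-y$ and $\Delta=\{x,y,z>0\}$. On $\Delta$ the integrand equals
$$
\sum_{\rm cyc}\frac1{1-x}-\frac12\sum_{\rm cyc}\frac1{(1-x)(1-y)}-1 .
$$
Each term of the first sum has integral $1$, each term of the second has integral $\pi^2/6$, and $\Delta$ has area $1/2$. Hence
$$
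t_3=\frac{10-\pi^2}{16}\in(0.008149,\ 0.008150).
$$

We have $1/6=t_2/t_1\le\Lambda\le\sqrt{t_2}$. Applying the Cauchy–Schwarz inequality and the inequality $\|\cdot\|_{\ell^3}\le\|\cdot\|_{\ell^2}$ to $(\lambda_j)_{j\ge2}$ gives $G_-(\Lambda)\le t_3\le G_+(\Lambda)$, where
$$
G_-(\lambda)=\lambda^3+\frac{(t_2-\lambda^2)^2}{t_1-\lambda},\qquad
G_+(\lambda)=\lambda^3+(t_2-\lambda^2)^{3/2}.
$$
Both functions are increasing on $[1/6,\sqrt{t_2}]$. Indeed, with $q=(t_2-\lambda^2)/(t_1-\lambda)\le\lambda$,
$$
G_-'=(3\lambda-q)(\lambda-q),\qquad G_+'=3\lambda\big(\lambda-\sqrt{t_2-\lambda^2}\big).
$$
Now $G_+(0.2008)<0.008146$ and $G_-(0.201)>0.008153$. Therefore $0.2008<\Lambda<0.201$, and so $2.487<\kappa<2.491$.
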